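# The Cubic Cost of Unknown Comparables: A Sharp Threshold for Cluster-while-Estimate LASSO with Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Problem definition:** The cluster-while-estimate method of Baardman et al. (2017) divides $n$ past products into $\ell$ clusters while fitting a LASSO regression to each. We ask how many products it needs before the fitted regressions are the right ones.

**Academic / Practical Relevance:** If the clusters are known and each uses $s$ of $m$ Gaussian features, order $\ell s\log(m/s)$ noiseless observations suffice. To our knowledge, earlier recovery results for the joint problem do not determine the dependence on $\ell$.

**Methodology:** We study the global optimum, with an intercept in each cluster. Features are independent standard Gaussians, and the true clusters are equally likely and independent of the features. We let $\ell,s\to\infty$ with $m\ge\ell^3s$.

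**Results:** For noiseless sales and orthonormal $s$-sparse coefficient vectors, the worst-case recovery threshold is
$$n^*=\frac{4}{\sqrt3\,\pi}\,\ell^3s\,\log\frac{m}{\ell^2s}.$$
Above $(1+\epsilon)n^*$, the optimum tends to the true model as the penalty vanishes. Below $(1-\epsilon)n^*$, on an explicit instance, its coefficients are asymptotically no better than zero for every penalty parameter. No symmetric convex regularizer has a lower threshold.

**Managerial Implications:** In this regime, a perfect fit with a small penalty does not show that comparable products have been found. Below the threshold, sorting products by sales and regressing on irrelevant features achieves both.

**Key words:** Clusterwise Regression, LASSO, Sample Complexity, Phase Transition, Quantization

## 1. Introduction

Baardman et al. (2017) forecast the sales of a new product from sparse regressions fitted to clusters of earlier products. One optimization problem chooses the clusters and the regressions together. For its global optimum, their Theorem 2 states an in-sample error bound of order $\sigma\|\beta^*\|_1\sqrt{\log(m\ell)/n}$ for normalized features, where $\sigma$ is the noise level and $\beta^*$ collects the true coefficients. They conclude that the estimates converge to the true parameters and that the number of clusters matters little.

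A forecast for a new product depends on the estimated coefficients, so one would like to extend their guarantee from fitted values to coefficients. This paper determines how far that is possible in a favorable setting: the model is correct, the features are Gaussian, and the problem is solved exactly.

Even without noise, the required number of products is cubic in $\ell$. The reason is that $\ell$ intercepts can approximate sales to within about $1/\ell$ without using any feature. Irrelevant features then absorb the remaining error at a smaller penalty than the true model pays. Constructing this fit is short. Most of our work goes into proving that, to leading order, no other combination of true, perturbed and spurious regressions does better.

### 1.1. Contributions

The results below hold with probability tending to one in the Gaussian model of Section 3, as $\ell,s\to\infty$ with $m\ge\ell^3s$.

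- **A lower bound for every penalty parameter:** Take true coefficient vectors with disjoint supports and equal nonzero magnitudes. Without noise and with $n\le(1-\epsilon)n^*$, every optimum has asymptotically at least the coefficient error of the zero estimate. With any fixed positive noise level, the same holds at every constant multiple of $n^*$ (Theorem 2).

- **A matching upper bound:** Without noise, $n\ge(1+\epsilon)n^*$ gives recovery of any orthonormal $s$-sparse family as the penalty vanishes. For $s$-sparse vectors in the unit ball with fixed separation $\Delta$, it suffices that $n\ge16\Delta^{-2}\ell^3s\log(m/(\ell^2s))$ (Theorem 1). Not knowing the clusters therefore costs this method a factor of order $\ell^2$ in the worst case.

- **A limit on other convex regularizers:** Below the same threshold, including its constant, recovery fails for every symmetric convex regularizer. Examples are ridge, the elastic net and the group LASSO (Theorem 3). In contrast, minimizing the number of nonzero coefficients needs only $O(\ell(s+\log\ell))$ noiseless observations (Proposition 2).

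### 1.2. Literature Review

Three streams of work are relevant. The first is regularized clusterwise and mixture regression. Closest to our question, Wang and Paschalidis (2019) prove that a norm-constrained mixed integer program eventually recovers a fixed noiseless model. They give no sample size, and they show by example that noise can prevent convergence. Städler et al. (2010) and Khalili et al. (2026) analyze penalized likelihood with a fixed number of components. We do not use the probabilistic bounds of Baardman et al. (2017), whose proofs apply a tail inequality for a fixed assignment to the estimated assignment.

The second stream is exact recovery by $\ell_1$ minimization. For one regression the threshold is asymptotically $2s\log(m/s)$ (Donoho and Tanner 2009, Chandrasekaran et al. 2012), and Kur et al. (2026) prove a zero–one law for the error in a strongly overparameterized regime. Voroninski and Xu (2016) show that $O(s\log(m/s))$ observations still suffice when the signs of the responses are lost. That is the case of two clusters constrained to have opposite coefficients, where hidden labels cost a constant factor. We show that with many clusters this factor is unbounded, and we find the exact threshold.

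The third stream supplies our methods. The constant $\sqrt3\pi/2$ and the cube-root rule for quantizing a Gaussian are due to Panter and Dite (1951). That Gaussian polytopes contain large balls goes back to Gluskin (1989), and our counting proof is in the style of Guédon et al. (2022). The first step of Lemma 2 follows Zhou et al. (2022), who combine Gordon's inequality with uniform convergence in a low-dimensional subspace. We add a sharp bound on how many products one regression can explain, and an accounting that combines this bound over all clusters.

## 2. Motivation: Clustering by Sales Level

This section is heuristic and is not used in the proofs. Suppose sales are standard normal, with density $\varphi$, and put
$$A=\int\varphi(y)^{1/3}\,dy,\qquad A^3=6\sqrt3\,\pi .$$
The real line can be cut into $\ell$ bands so that rounding sales to a point of their band leaves a total squared error of about $nA^3/(12\ell^3)$ in each band.

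Treat the bands as clusters. Near the threshold, a residual vector of length $r$ can be fitted exactly by irrelevant features at an $\ell_1$ cost of about $r/\sqrt{2L}$, where $L=\log(m/(\ell^2s))$. A true unit vector with $s$ equal entries costs $\sqrt s$. The two costs agree at
$$n=\frac{24}{A^3}\,\ell^3sL=n^*.$$

## 3. Cluster-while-Estimate Model with Many Clusters

### 3.1. General Model

Products $i=1,\dots,n$ are independent and satisfy
$$y_i=x_i^T\beta^*_{z_i}+\sigma\varepsilon_i .$$
Here $x_i\sim\mathcal N(0,I_m)$, the true cluster $z_i$ is uniform on $[\ell]=\{1,\dots,\ell\}$, and $\varepsilon_i\sim\mathcal N(0,1)$, all independently. Each $\beta_c^*$ has $\|\beta_c^*\|_2\le1$ and a support $S_c$ of size at most $s$. The set of relevant features is $U=\bigcup_cS_c$.

In the *flat instance*, $\sigma\in[0,1)$ is fixed, the supports are disjoint and of size $s$, and all nonzero coefficients have magnitude $\sqrt{(1-\sigma^2)/s}$. Sales are then standard normal in every cluster.

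Throughout, $\ell,s\to\infty$ at arbitrary relative rates and $m\ge\ell^3s$. We write
$$M=\ell^2s,\qquad L=\log(m/M),\qquad t=\sqrt{2L},\qquad K=\big\lceil M/\sqrt{\log\ell}\,\big\rceil .$$
Then $L\ge\log\ell$ and $L\le\log(m/s)\le3L$. When $n/n^*\to\alpha\in(0,\infty)$, we have
$$n/\ell\asymp ML,\qquad \ell s=o(K),\qquad M=o(KL),\qquad KL=o(n/\ell).\tag{1}$$
"With high probability" means with probability tending to one. All $o(\cdot)$ terms are deterministic and uniform over the fits considered.

### 3.2. Estimation for Past Products

A *line* is a pair $(a,\beta)\in\mathbb R\times\mathbb R^m$. A *fit* consists of a partition $I_1,\dots,I_\ell$ of the products, with empty parts allowed, and lines $(a_k,\beta_k)$ for $k\in[\ell]$. Its residual norms are
$$r_k=\Big(\sum_{i\in I_k}(y_i-a_k-x_i^T\beta_k)^2\Big)^{1/2},$$
and it is *exact* if all $r_k$ vanish. For $\lambda>0$, the cluster-while-estimate problem is
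$$\min_{\text{fits}}\ \sum_{k=1}^\ell r_k^2+\lambda\|\beta\|_1,\qquad\|\beta\|_1=\sum_{k=1}^\ell\|\beta_k\|_1.\tag{$P_\lambda$}$$
Problem $(P_{\rm Linear})$ of Baardman et al. (2017), with a constant feature included, also penalizes the intercepts. Theorems 1 and 2 hold for both versions, as explained at the end of Section 4.

### 3.3. Forecasting for New Products

Let $(x_0,z_0)$ be a new product, and suppose its true cluster is revealed. Consider forecasts
$$\hat y_0=\sum_kp_{kz_0}(a_k+x_0^T\beta_k),$$
where the weights $p_{kc}\in[0,1]$ may depend on the training data and the true model, but not on $x_0$. Conditionally on the training data,
$$\mathbb E(\hat y_0-x_0^T\beta^*_{z_0})^2\ \ge\ \frac1\ell\sum_c\Big\|\sum_kp_{kc}\beta_k-\beta_c^*\Big\|_2^2.\tag{2}$$
Restricting the weights to one-to-one matchings gives the usual coefficient error
$$\operatorname{err}(\beta)=\min_{\pi}\frac1\ell\sum_c\|\beta_{\pi(c)}-\beta_c^*\|_2^2,$$
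where $\pi$ ranges over permutations. In the flat instance, the zero estimate has error $1-\sigma^2$.

### 3.4. Tools from Probability

**Fact 1** (Gordon 1988; see also Thrampoulidis et al. 2015). *Let $G\in\mathbb R^{n\times d}$, $g\in\mathbb R^n$ and $\xi\in\mathbb R^d$ have independent standard normal entries. If $\mathcal S\subset\mathbb R^d\times\mathbb R^n$ is a countable union of compact sets, then*
$$\mathbb P\big(\exists(w,v)\in\mathcal S:Gw=v\big)\le2\,\mathbb P\big(\exists(w,v)\in\mathcal S:\big\|\,\|w\|_2\,g-v\big\|_2\le\xi^Tw\big).$$

For compact $\mathcal S$, this is Gordon's min–max comparison of $u^T(Gw-v)+g_0\|w\|_2$ with $u^T(\|w\|_2g-v)-\xi^Tw$. The minimum is over $\mathcal S$, the maximum is over unit vectors $u$, and $g_0$ is an independent standard normal. Restricting to $g_0\le0$ gives the factor 2. The general case follows by taking increasing unions.

**Fact 2** (relative Vapnik–Chervonenkis inequalities; see Boucheron et al. 2005, Theorem 5.1). *Suppose a class of sets cuts at most $e^H$ subsets from any $2N$ points, and draw $N$ points independently from $P$. With probability at least $1-8e^{-u}$, for every set $S$ in the class and every $\eta\in(0,1]$, the number of points in $S$ differs from $NP(S)$ by at most $\eta NP(S)+4(H+u)/\eta$.*

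**Fact 3** (Warren's bound; see Goldberg and Jerrum 1995). *Suppose the class has $p\le2N$ real parameters, and membership of each point is decided by the sign of a polynomial of degree at most two in them. Then one may take $H=p\log(32eN/p)$.*

## 4. The Threshold for Regularized Linear Regression

We first construct the fit of Section 2. We then bound what a single line can explain, and finally sum this bound over the lines. In the three lemmas and Proposition 1, we assume $n/n^*\to\alpha\in(0,\infty)$.

### 4.1. A Fit from Irrelevant Features

**Lemma 1.** *In the flat instance there is $\gamma=\sqrt\alpha+o(1)$ such that, with high probability, some exact fit $(I_k,a_k,w_k)_{k\in[\ell]}$ has $\sum_k|a_k|=O(\ell)$ and, for every $k$,*
$$\sum_{i\in I_k}(y_i-a_k)^2\le\gamma^2t^2s,\qquad\|w_k\|_1\le\gamma\sqrt s,\qquad\|w_k\|_\infty\le\frac{\gamma}{\ell\sqrt s}.$$

**Proof.** We build the bands and then interpolate within each.

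(Step 1) Put $\delta=\ell^{-1/2}$, $j_0=\lceil3\sqrt{\ell\log\ell}\,\rceil$ and $\kappa=(1+\ell^{-1/4})A/\ell$. For $0\le j<j_0$, split $[j\delta,(j+1)\delta)$ into $\lceil\delta\varphi(j\delta)^{1/3}/\kappa\rceil$ equal bands, and reflect these about zero. Use their midpoints as intercepts. Add the two unbounded bands, with intercepts $\pm j_0\delta$.

For large $\ell$, the number of bands is at most $(A+2\delta)/\kappa+2j_0+2\le\ell$. Also $\sum_k|a_k|=O(1/\kappa+j_0^2\delta)=O(\ell)$. Let $I_k$ contain the products whose sales lie in band $k$, and give unused clusters the zero line.

A bounded band from block $j$ has length at most $\min\{\delta,\kappa\varphi(j\delta)^{-1/3}\}$. Its probability is therefore at most $\kappa$, and
$$\mathbb E[(y-a_k)^2;\text{band}]\le\kappa^3/12,\qquad\mathbb E[(y-a_k)^4;\text{band}]\le\delta^2\kappa^3/12.$$
By Chebyshev's inequality, the probability that some bounded band has $\sum_{I_k}(y_i-a_k)^2>(1+\eta)n\kappa^3/12$ is at most $12/(\eta^2n\kappa^3)$. This tends to zero for each fixed $\eta>0$.

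For an unbounded band, the probability and the second moment are both at most $\ell^{-9/2}$, so Markov's inequality gives the same conclusion. Note that $n\kappa^3/12=(\alpha+o(1))t^2s$. Chebyshev's inequality also gives $|I_k|\le2n\kappa=O(ML)$ for all $k$ with high probability.

(Step 2) Condition on the sales and fix a nonempty $I_k$. There are $m'\ge m/2$ features outside $U$. Their columns $G_j$, restricted to $I_k$, are independent standard Gaussian vectors.

Fix $\eta\in(0,1)$. For a unit vector $v$, the expected number of columns with $v^TG_j>(1-\eta)t$ is
$$m'\exp\big(-(1-\eta)^2L-O(\log L)\big)\ge Me^{\eta L/2}$$
for large $\ell$. By Fact 3, these half-spaces have $H=O(ML^2)$. Apply Fact 2 with $u=M$ and take a union bound over $k$. With high probability, every such half-space, in every band, contains at least $\ell s$ columns.

Averaging those columns shows that the convex set
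$$\Big\{\sum_jw_jG_j:\ \|w\|_1\le1,\ \|w\|_\infty\le1/(\ell s)\Big\}$$
has support function at least $(1-\eta)t$ in every unit direction. It therefore contains the ball of that radius. Scale this inclusion to represent $(y_i-a_k)_{i\in I_k}$, and let $\eta\to0$ slowly. $\square$

### 4.2. How Many Products One Line Can Explain

Fix a measurable weight function $\omega:\mathbb R\to[0,\bar\omega]$. For a line $(a,\beta)$, a set $C\subset[\ell]$ and $\mu>0$, define
$$\Psi=\Psi(a,\beta,C,\mu)=\mathbb E\Big[\mathbf 1\{z\in C\}\Big(\omega(y)-\frac{(y-a-x^T\beta)^2}{\mu^2}\Big)_+\Big].$$
Let $r(I)$ be the Euclidean norm of this line's residuals on a set $I$ of products.

**Lemma 2.** *There is a sequence $\eta\to0$ such that, with high probability, the following hold for all $a,\beta,C,\mu$, all $I\subset\{i:z_i\in C\}$ and all $b$.*

*(i) If $b\ge t\|\beta_{U^c}\|_1+r(I)$, then*
$$\sum_{i\in I}\omega(y_i)\le(1+\eta)\big(n\Psi+b^2/\mu^2\big)+\eta n/\ell.$$

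*(ii) Let $h=\beta-\beta_c^*$ for some $c\in[\ell]$. If $b\ge t\|h\|_1+r(I)$ and $b\ge t\sqrt K\|h\|_2$, then the same bound holds with last term $\eta n/\ell^2$.*

**Proof.** We prove one comparison inequality and apply it to two choices of subspace.

(Step 1) Let $V$ be a $q$-dimensional subspace containing every $\beta_c^*$, and let $\xi$ be standard Gaussian on $V^\perp$. Let $\mathcal B\subset\mathbb R^m$ be closed and let $D\ge0$ be continuous. Suppose that, with probability at least $1-\delta$,
$$\xi^T\beta\le D(\beta)\quad\text{for all }\beta\in\mathcal B.\tag{3}$$
Put $H=\ell+(q+4)\log(32en/(q+4))$, and fix $\eta\in(0,1]$ and $u>0$. We claim that, with probability at least $1-2\delta-16e^{-u}$,
$$\sum_{i\in I}\omega(y_i)\le(1+\eta)n\Psi+\frac{(D(\beta)+r(I))^2}{\mu^2}+\frac{4\bar\omega(H+u)}{\eta}\tag{4}$$
for all $\beta\in\mathcal B$ and all $a,C,\mu,I$.

Write $w=P_{V^\perp}\beta$, where $P$ denotes orthogonal projection. With independent standard normals $g_i$, put
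$$\tilde r_i=y_i-a-x_i^TP_V\beta-\|w\|_2g_i.$$
The triple $(z_i,y_i,\tilde r_i)$ has the law of $(z,y,y-a-x^T\beta)$. Consider the sets $\{z\in C,\ \omega(y)-\tilde r^2/\mu^2>\nu\}$. For each of the $2^\ell$ choices of $C$, they are defined by a quadratic in the $q+4$ parameters
$$(1/\mu,\ a/\mu,\ P_V\beta/\mu,\ \|w\|_2/\mu,\ \nu).$$
Apply Facts 2 and 3 and integrate over $\nu\in[0,\bar\omega]$. With probability at least $1-8e^{-u}$, uniformly in all parameters,
$$\sum_{i:z_i\in C}\big(\omega(y_i)-\tilde r_i^2/\mu^2\big)_+\le(1+\eta)n\Psi+4\bar\omega(H+u)/\eta.\tag{5}$$

Now condition on $(z_i,y_i,P_Vx_i)_{i\le n}$. The vectors $P_{V^\perp}x_i$ remain independent standard Gaussians on $V^\perp$. Let $\mathcal S$ consist of the pairs $(w,v)$ such that (4), evaluated with residuals $y_i-a-x_i^TP_V\beta-v_i$, fails for some $a,C,\mu,I$ and some $\beta\in\mathcal B$ with $P_{V^\perp}\beta=w$. Failure is a strict inequality between continuous functions, so $\mathcal S$ is a countable union of compact sets. Inequality (4) fails on the actual data exactly when $Xw=v$ for some $(w,v)\in\mathcal S$, where $X$ has rows $x_i^T$.

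Suppose that (3) and (5) hold and that $(w,v)\in\mathcal S$ satisfies $\|\,\|w\|_2g-v\|_2\le\xi^Tw$. Since $\xi^Tw=\xi^T\beta$, the triangle inequality gives $\|\tilde r_I\|_2\le r(I)+D(\beta)$. Moreover,
$$\sum_{i\in I}\omega(y_i)\le\sum_{i:z_i\in C}\big(\omega(y_i)-\tilde r_i^2/\mu^2\big)_++\|\tilde r_I\|_2^2/\mu^2.$$
Together with (5), this yields (4), a contradiction. Applying Fact 1 conditionally and then taking expectations proves the claim.

(Step 2) For (i), fix $T\subset U^c$ with $|T|=K$. Let $V$ be the coordinate subspace of $U\cup T$. Let $\mathcal B$ consist of the vectors for which $T$ indexes $K$ largest magnitudes outside $U$.

Put $Q=\sum_{j\notin U\cup T}(|\xi_j|-t)_+$. For $\beta\in\mathcal B$,
$$\xi^T\beta\le t\|\beta_{(U\cup T)^c}\|_1+Q\|\beta_T\|_1/K.$$
Thus (3) holds with $D(\beta)=t\|\beta_{U^c}\|_1$ whenever $Q\le tK$. Since
$$\mathbb Ee^{tQ}\le(1+2e^{-t^2/2})^m\le e^{2M},$$
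we may take $\delta=e^{2M-2KL}$. Choose $u=2KL$.

The number of sets $T$ is at most $e^{KL}(1+e^{-L})^m\le e^{KL+M}$, and the corresponding sets $\mathcal B$ cover $\mathbb R^m$. By (1), the total failure probability tends to zero. Finally, $q\le2K$ and $\log(n/K)=O(L)$, so $H+u=O(KL)=o(n/\ell)$. Letting $\eta\to0$ slowly proves (i).

(Step 3) For (ii), take $V=\operatorname{span}\{\beta_c^*\}$, $\mathcal B=\mathbb R^m$ and $u=\ell$. Each $\xi_j$ is centered normal with variance at most one. Hence $Q'=\sum_j(|\xi_j|-t)_+^2$ has mean at most $me^{-t^2/2}=M$.

By (1) and Markov's inequality, $Q'\le\eta^2t^2K$ with high probability, provided $\eta\to0$ slowly. On this event, for every $c$ and $h=\beta-\beta_c^*$,
$$\xi^T\beta=\xi^Th\le t\|h\|_1+\eta t\sqrt K\|h\|_2.$$
Let $D(\beta)$ be the minimum of the right side over $c$. The assumptions of (ii) give $D(\beta)+r(I)\le(1+\eta)b$. Also
$$H+u=O\big(\ell(\log\ell+\log s+\log L)\big)=o(\ell sL)=o(n/\ell^2).$$
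Thus (4) gives (ii), after replacing $\eta$ by $3\eta$. $\square$

We will use the weight $\omega\equiv1$ and, for fixed $B>0$, the weight
$$\omega_B=\varphi^{-2/3}\,\mathbf 1_{[-B,B]}.$$
The second choice removes the advantage of placing a line where sales are dense. Its Gaussian mean $A_B=\int_{-B}^B\varphi^{1/3}$ tends to $A$ as $B\to\infty$.

**Lemma 3.** *Let $v_c=(\|\beta-\beta_c^*\|_2^2+\sigma^2)^{1/2}$.*

*(i) For any weight,*
$$\Psi\le\frac43\mu\cdot\frac{\bar\omega^{3/2}}{\sqrt{2\pi}\,\ell}\sum_{c\in C}\frac1{v_c}.$$

*(ii) Suppose the $\beta_c^*$ are orthogonal with squared norm $1-\sigma^2$. Fix $B,v_0>0$ and let $\omega=\omega_B$. Then*
$$\Psi\le\tfrac43\mu\big(|C|/\ell+o(1)\big),$$
*uniformly over all lines, all $\mu\le\ell^{-1/4}$, and all $C$ on which $v_c\ge v_0$.*

**Proof.** Given $z=c$, the residual has density at most $1/(\sqrt{2\pi}v_c)$. Part (i) follows from
$$\int(\bar\omega-r^2/\mu^2)_+\,dr=\tfrac43\mu\bar\omega^{3/2}.$$

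For (ii), if $\|\beta\|_2\ge1+\bar\omega^{3/2}$, then every $v_c\ge\bar\omega^{3/2}$ and (i) suffices. Otherwise the numbers $\rho_c=\beta^T\beta_c^*$ satisfy $\sum_c\rho_c^2=O(1)$. Only $O(\sqrt\ell)$ clusters then have $|\rho_c|>\ell^{-1/4}$, and by (i) those in $C$ contribute $O(\mu/\sqrt\ell)$.

Consider any other cluster $c$. Given $z=c$, the sales $y$ are standard normal and independent of $\nu=a+x^T\beta-\rho_cy$. Conditionally on $\nu$, the expectation to be bounded is
$$\int_{-B}^B\Big(\omega_B(y)-\frac{((1-\rho_c)y-\nu)^2}{\mu^2}\Big)_+\varphi(y)\,dy.$$
The integrand vanishes outside a subinterval of length $O(\mu)$. On that subinterval, $\varphi$ and $\omega_B$ vary by a factor $1+O(\mu)$. Since $\omega_B^{3/2}\varphi=1$, the integral is at most $\frac43\mu(1+O(\mu))/(1-\rho_c)$. Summing over clusters proves (ii). $\square$

Whenever $\Psi\le\frac43\mu W$, we will choose $\mu$ in Lemma 2 according to
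$$\inf_{\mu>0}\Big(\frac43\mu nW+\frac{b^2}{\mu^2}\Big)=(12\,b^2n^2W^2)^{1/3}.\tag{6}$$
The infimum is attained at $\mu^3=3b^2/(2nW)$, or approached as $\mu\downarrow0$ if $b=0$.

### 4.3. Recovery and Failure

Define the *cost* of a fit, and the normalized penalty of the true model, by
$$J=\frac1{\ell\sqrt s}\sum_k\Big(\|\beta_k\|_1+\frac{r_k}t\Big),\qquad J^*=\frac{\|\beta^*\|_1}{\ell\sqrt s}\le1.$$
Let $\beta^*_{c(k)}$ be a true vector nearest to $\beta_k$ in Euclidean distance, and put $h_k=\beta_k-\beta^*_{c(k)}$. Call line $k$ *anchored* if
$$t\sqrt K\|h_k\|_2\le t\|h_k\|_1+r_k,$$
and *free* otherwise. Define its budget $b_k$ and the normalized total budget $E$ by
$$b_k=\begin{cases}t\|h_k\|_1+r_k,&k\text{ anchored},\\ t\|\beta_{k,U^c}\|_1+r_k,&k\text{ free},\end{cases}\qquad E=\frac{\sum_kb_k}{t\ell\sqrt s}.$$
Call a true cluster *missed* if it is not $c(k)$ for any anchored $k$. Let $\theta\ell$ be the number of missed clusters. There are then at most $\theta\ell$ free lines.

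An anchored line pays for its true vector and for nearly all of its budget, because
$$\|\beta_k\|_1\ge\|\beta^*_{c(k)}\|_1+\|h_k\|_1-2\sqrt s\|h_k\|_2,\qquad\|h_k\|_2\le\frac{b_k}{t\sqrt K}.$$
Summing over all lines gives
$$J\ge\frac1{\ell\sqrt s}\Big(\sum_{k\text{ anchored}}\|\beta^*_{c(k)}\|_1+\sum_{k\text{ free}}\|\beta_{k,U}\|_1\Big)+\big(1-2\sqrt{s/K}\big)E.\tag{7}$$
The first sum is at least $\|\beta^*\|_1-\theta\ell\sqrt s$. Consequently,
$$J\le J^*\quad\Longrightarrow\quad E\le(1+o(1))\,\theta.\tag{8}$$
The next result bounds from below the budget needed to explain the missed clusters.

**Proposition 1.** *Let $\sigma=0$, and suppose the true vectors are at pairwise distance at least a fixed $\Delta>0$. With high probability, every fit with $J\le J^*$ and $\theta>0$ satisfies*
$$\theta\ge(1-o(1))\frac{\pi\Delta^2n}{48\,\ell^3sL}.\tag{9}$$
*If the true vectors are orthonormal, it also satisfies*
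$$E\ge\sqrt{\alpha\theta}-o(1).\tag{10}$$

**Proof.** We count the weight of the products in missed clusters, line by line.

(Step 1) Let $C$ be the set of missed clusters. Use $\omega\equiv1$ with $A_\omega=1$ or, in the orthonormal case, $\omega=\omega_B$ with $A_\omega=A_B$. Since $n/\ell^2\to\infty$, Chebyshev's inequality shows that with high probability every true cluster has weight $(1+o(1))A_\omega n/\ell$. The missed clusters thus have total weight $(1+o(1))A_\omega\theta n$.

(Step 2) A free line explains little of its nearest true cluster. Indeed,
$$b_k\le t\|h_k\|_1+r_k<t\sqrt K\|h_k\|_2.$$
For the set $\{c(k)\}$, Lemma 3(i) allows $W=O(1/(\ell\|h_k\|_2))$. By Lemma 2(i), (6) and (1), the products of $I_k$ from cluster $c(k)$ have weight at most
$$O\big((KL\,n^2/\ell^2)^{1/3}\big)+\eta n/\ell=o(n/\ell).$$
Over all free lines, this amounts to $o(\theta n)$.

(Step 3) Every $c\in C\setminus\{c(k)\}$ satisfies $\|\beta_k-\beta_c^*\|_2\ge\Delta/2$. Suppose that, for all $k$, we have $\Psi\le\frac43\mu W$ for line $k$ and the set $C\setminus\{c(k)\}$, at the values of $\mu$ required by (6).

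Apply Lemma 2(ii) to the anchored lines and Lemma 2(i) to the free lines. Since $\theta\ge1/\ell$, the additive errors total at most
$$\ell\cdot\eta n/\ell^2+\theta\ell\cdot\eta n/\ell\le2\eta\theta n.$$
Combining this with Steps 1 and 2 and using concavity,
$$(1-o(1))A_\omega\theta n\le\sum_k(12\,b_k^2n^2W^2)^{1/3}\le\ell\,(12\,t^2sE^2n^2W^2)^{1/3}.$$
Therefore
$$(1-o(1))A_\omega^3\theta^3n\le24\,\ell^3sL\,E^2W^2.\tag{11}$$

(Step 4) For $\omega\equiv1$, Lemma 3(i) allows $W^2=2\theta^2/(\pi\Delta^2)$. Inserting this and (8) into (11) gives (9). In particular, $\theta$ is bounded away from zero.

In the orthonormal case, use $\omega_B$ and the value $W=\theta+o(1)$ from Lemma 3(ii). That lemma applies because $b_k^2=O(t^2\ell^2s)=O(n/\ell)$, so the optimizer in (6) is $O(\ell^{-1/3})$. Since $24\ell^3sL=A^3n^*$, inequality (11) becomes
$$E^2\ge(1-o(1))(A_B/A)^3\alpha\theta.$$
Letting $B\to\infty$ slowly gives (10). $\square$

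**Theorem 1.** *Let $\sigma=0$, and suppose one of the following holds:*

*(a) the true vectors are orthonormal and $\liminf n/n^*>1$;*

*(b) they are at pairwise distance at least a fixed $\Delta>0$, and $n\ge16\ell^3sL/\Delta^2$.*

*Then, with high probability, the true model is the only exact fit with $\|\beta\|_1\le\|\beta^*\|_1$, up to relabeling. On this event, optimal solutions of $(P_\lambda)$ converge to the true model as $\lambda\downarrow0$, up to relabeling.*

**Proof.** Almost surely each product lies on exactly one true line, so it suffices to identify the lines. An exact fit stays exact when products are deleted. We may therefore assume $n/n^*\to\alpha\in(1,\infty)$ in (a), and $n=\lceil16\ell^3sL/\Delta^2\rceil$ in (b).

Take an exact fit with $J\le J^*$, and suppose $\theta>0$. In case (b), (9) gives $\theta\ge\pi/3-o(1)>1$, which is impossible. In case (a), $\theta$ is bounded away from zero by (9), while (8) and (10) give
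$$\theta+o(1)\ge\sqrt{\alpha\theta}\ge\sqrt\alpha\,\theta.$$
This is also impossible. Hence $\theta=0$, and (8) forces $E=0$. The fitted coefficient vectors are thus exactly the true ones.

It remains to identify the intercepts. Almost surely, every line $(a,\beta_c^*)$ contains at most one product from outside cluster $c$. If the fitted line with coefficients $\beta_c^*$ had $a\ne0$, the other $\ell-1$ lines would have to contain all of cluster $c$. With high probability each cluster has more than $\ell$ products, so all intercepts are zero.

Finally, comparison with the true model shows that an optimum of $(P_\lambda)$ has $\|\hat\beta\|_1\le\|\beta^*\|_1$ and $\sum_kr_k^2\le\lambda\|\beta^*\|_1$. Any sequence of optima with $\lambda\downarrow0$ has a subsequence with a constant partition, convergent coefficients, and convergent intercepts on its nonempty parts. The limit is an exact fit with no larger penalty, so it is the true model. $\square$

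Just below the threshold, the optimum retains essentially none of the signal.

**Theorem 2.** *Consider the flat instance. Suppose that $\sigma=0$ and $\limsup n/n^*<1$, or that $\sigma>0$ and $\limsup n/n^*<\infty$. With high probability, simultaneously for all $\lambda>0$, every optimal solution of $(P_\lambda)$ satisfies*
$$\sum_k\|\hat\beta_{k,U}\|_1=o(\ell\sqrt s).\tag{12}$$
*Consequently, both $\operatorname{err}(\hat\beta)$ and the mean squared error of every forecast in Section 3.3 are at least $1-\sigma^2-o(1)$.*

**Proof.** By passing to subsequences, assume $n/n^*\to\alpha$. If $\alpha=0$, apply Lemma 1 to a larger sample with an arbitrarily small positive limit, and delete the extra products. An optimum has no larger penalty than an exact fit, so (12) follows. For $\alpha>0$, we show that the optimum costs no more than the fit of Lemma 1, and that this leaves no room for relevant features.

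(Step 1) For an optimum, put $\bar r=\sum_kr_k/(t\ell\sqrt s)$. Its squared error is at least $\ell t^2s\bar r^2$. Multiply the coefficients from Lemma 1 by $(1-\bar r/\gamma)_+$. The resulting fit has squared error at most $\ell t^2s\bar r^2$. For every $\lambda>0$, optimality therefore gives
$$\|\hat\beta\|_1\le(\gamma-\bar r)_+\,\ell\sqrt s.\tag{13}$$
Either $\hat\beta=0$, in which case (12) holds, or $J\le\gamma=\sqrt\alpha+o(1)$. Assume the latter.

(Step 2) Let $\sigma=0$, so that $J<1=J^*$. Let $p\ge1-\theta$ be the fraction of lines that are anchored, and put
$$F=\frac1{\ell\sqrt s}\sum_{k\text{ free}}\|\hat\beta_{k,U}\|_1.$$
Inequality (10), which is trivial when $\theta=0$, gives $E\ge\sqrt\alpha(1-p)-o(1)$. By (7),
$$\sqrt\alpha+o(1)\ge J\ge\sqrt\alpha+(1-\sqrt\alpha)p+F-o(1).$$
Hence $p$ and $F$ are $o(1)$. Each anchored line satisfies
$$\|\hat\beta_{k,U}\|_1\le\sqrt s+\sqrt{\ell s}\,\|h_k\|_2\le\sqrt s+\sqrt{\ell s/K}\;b_k/t.$$
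The left side of (12), divided by $\ell\sqrt s$, is therefore at most $p+F+\sqrt{\ell s/K}\,E$. This is $o(1)$ by (1) and (8).

(Step 3) Let $\sigma>0$. Now give every line the budget $b_k=t\|\hat\beta_{k,U^c}\|_1+r_k$, and define $E$ from these budgets. Then
$$J=E+\frac1{\ell\sqrt s}\sum_k\|\hat\beta_{k,U}\|_1.$$
Since $E\le\gamma$, we again have $b_k^2=O(n/\ell)$. Lemma 3(ii) thus applies with $C=[\ell]$ and $v_0=\sigma$, giving $W=1+o(1)$.

The products have total weight $(1+o(1))A_Bn$ with high probability. Summing Lemma 2(i) over all lines gives (11) with $\theta=1$ and $A_\omega=A_B$. Letting $B\to\infty$ slowly yields $E\ge\sqrt\alpha-o(1)$, and (12) follows.

(Step 4) Expanding the square shows that the right side of (2) is at least
$$1-\sigma^2-\frac2{\ell\sqrt s}\sum_{c,k}\|\hat\beta_{k,S_c}\|_1.$$
The supports are disjoint, so this is $1-\sigma^2-o(1)$ by (12). $\square$

Penalizing the intercepts changes neither theorem. In Theorem 1 the true intercepts cost nothing. In Theorem 2 the fit of Lemma 1 pays an extra $O(\ell)=o(\ell\sqrt s)$, which adds a negligible term to (13).

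When $\sigma=0$, the in-sample mean squared error of the optimum is at most $\lambda\|\beta^*\|_1/n$, which can be made arbitrarily small. Theorem 2 shows that this can coexist with a coefficient error of at least $1-o(1)$. Further restarts of a local algorithm cannot remove this failure, because it occurs at the global optimum they seek.

## 5. Robust Results: Other Regularizers

The general problem of Baardman et al. (2017) allows any regularizer. Call $R:\mathbb R^{\ell\times m}\to\mathbb R$ *symmetric convex* if it is convex, has zero as its unique minimizer, and is unchanged by permuting clusters, permuting features, or changing the sign of any coefficient. We continue to leave the intercepts unpenalized.

**Theorem 3.** *Consider the flat instance with $\sigma=0$ and $\limsup n/n^*\le\alpha$, where $0<\alpha<1$. With high probability, the following hold simultaneously for every symmetric convex $R$.*

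*(i) Some exact fit has a penalty strictly smaller than $R(\beta^*)$.*

*(ii) For every $\lambda>0$, every minimizer of $\sum_kr_k^2+\lambda R(\beta)$ satisfies*
$$\operatorname{err}(\hat\beta)\ge(1-\sqrt\alpha)^2-o(1).$$

**Proof.** Convexity and sign invariance make $R$ nondecreasing in the magnitude of each entry. Also, $u\mapsto R(u\beta^*)$ is strictly increasing for $u\ge0$.

(Step 1) Take the exact fit $w$ of Lemma 1, using a larger sample if necessary, with $\gamma=\sqrt\alpha+o(1)<1$. Write $|w|$ for its matrix of absolute values. The matrix $\sqrt s\,|w|/\gamma$ has row sums at most $s$ and column sums at most one.

These constraints are totally unimodular, so the matrix is a convex combination of zero–one matrices that obey them. Since $m\ge\ell s$, each of these is dominated entrywise by a column permutation of $\sqrt s\,|\beta^*|$. Hence
$$R(w)\le R(\gamma\beta^*)<R(\beta^*).$$
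This proves (i). It also shows that every minimizer in (ii) has $R(\hat\beta)\le R(\gamma\beta^*)$.

(Step 2) Relabel the fitted clusters so that the identity attains $\operatorname{err}(\hat\beta)$, and put
$$\rho=\frac1{\ell\sqrt s}\sum_c\|\hat\beta_{c,S_c}\|_1.$$
Delete the entries of $|\hat\beta|$ outside the support of $\beta^*$. Then average over the pairs of row and column permutations that preserve $|\beta^*|$. These act transitively on the support, so the average is $\rho|\beta^*|$.

Neither operation increases $R$. Thus $R(\rho\beta^*)\le R(\gamma\beta^*)$, and so $\rho\le\gamma$. Since $\ell^{-1}\sum_c\hat\beta_c^T\beta_c^*\le\rho$, the Cauchy–Schwarz and Jensen inequalities give
$$\operatorname{err}(\hat\beta)\ge\frac1\ell\sum_c(1-\hat\beta_c^T\beta_c^*)^2\ge(1-\gamma)^2.\qquad\square$$

By Theorems 1 and 3, the LASSO has the best worst-case threshold in this class for orthonormal sparse families. A standard dimension count shows that the data identify the model much earlier.

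**Proposition 2.** *Let $\sigma=0$, let the true vectors be distinct, and let $n\ge16\ell(s+\log\ell)$. With high probability, the true model is, up to relabeling, the only exact fit with no more nonzero coefficients than $\beta^*$.*

**Proof.** By Chernoff's bound, with high probability every true cluster contains at least $s+2$ products.

Fix a support $T$ and $|T|+2$ products. Almost surely, the first $|T|+1$ determine a unique line supported in $T$. Unless this line is a true line, the last product lies on it with probability zero. By a finite union bound, almost surely every other line $(a,\beta)$ than the true ones contains at most $\|\beta\|_0+1$ products.

Suppose a fit as in the statement omits $j$ true lines. Set aside one copy of each true line that it includes. The remaining $j$ fitted lines have at most $js$ nonzero coefficients in total. They therefore contain at most $j(s+1)$ products from the omitted clusters. The lines set aside contain none of these products, of which there are at least $j(s+2)$. Hence $j=0$. $\square$

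## 6. Conclusion

In the noiseless Gaussian model with $\ell,s\to\infty$ and $m\ge\ell^3s$, the cluster-while-estimate LASSO has worst-case recovery threshold $\frac4{\sqrt3\pi}\ell^3s\log\frac m{\ell^2s}$ over orthonormal sparse families. On the flat instance it passes from no useful coefficient information to exact recovery at that point. No symmetric convex regularizer moves the threshold lower, although a nearly linear number of products in $\ell$ identifies the model.

These results are asymptotic and concern global optima of models with intercepts. The forecasting bound does not cover assignment weights that depend on the new product's regression features, since such weights can themselves act as a regression. With fixed positive noise we prove failure at every constant multiple of $n^*$, but we do not determine what happens beyond that scale.
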